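# On the existence of universally optimal designs for linear models with correlated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Pepelyshev and Zhigljavsky gave one sufficient and one weaker necessary condition for a given design to be universally optimal for least squares estimation with correlated errors. For polynomial regression of any fixed degree $n\ge2$ we replace these conditions by explicit criteria which are necessary and sufficient and involve no unknown design. On an interval or a ball, a strictly positive definite isotropic kernel admits a universally optimal design if and only if it is a power of the distance, with exponent in a specified range, or its logarithm, up to a factor and an even polynomial of degree at most $n$. For Riesz kernels in dimension at least two, the design space must be an ellipsoid. In both cases the design is unique and of Beta type. The starting point is an equivalence theorem for single $c$-criteria, which holds for general kernels.

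## 1. Introduction

We study the regression model
$$y(x)=\theta_1f_1(x)+\dots+\theta_mf_m(x)+\varepsilon(x),\qquad x\in\mathcal X. \tag{1.1}$$
Here $\mathcal X\subset\mathbb R^d$ is compact, the components of $f=(f_1,\dots,f_m)^T$ are continuous and linearly independent, and the centred error field has covariance kernel $K$. Under a design $\xi$, the least squares estimate (LSE) has covariance matrix $D(\xi)=M^{-1}(\xi)B(\xi,\xi)M^{-1}(\xi)$, where
$$M(\xi)=\int ff^Td\xi,\qquad B(\xi,\xi)=\iint K(x,y)f(x)f^T(y)\,\xi(dx)\xi(dy).$$
A design is *$c$-optimal* if it minimizes $c^TD(\xi)c$, and *universally optimal* if it does so for every $c$.

The main theorem of Dette, Pepelyshev and Zhigljavsky (2013, Theorem 3.3) concerns the function
$$g_\xi(x)=\int K(x,y)f(y)\xi(dy)-\Lambda f(x),\qquad \Lambda=B(\xi,\xi)M^{-1}(\xi).$$
It states that $g_\xi\equiv0$ implies universal optimality. Conversely, universal optimality implies $g_\xi=\gamma f$, where $\gamma\ge0$ vanishes on the support of $\xi$. Those authors deduced the optimality of arcsine and Beta designs for polynomial regression with logarithmic and power kernels. Their theorem tests a candidate, but does not decide whether any candidate succeeds. Later work turned to nearly optimal designs, to modified estimators and to the best linear unbiased estimator (BLUE); see Dette, Pepelyshev and Zhigljavsky (2014, 2016, 2019) and Dette, Konstantinou and Zhigljavsky (2017).

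Other sufficient conditions of this kind are known. Adenstedt (1974) and Dahlhaus (1995) obtained asymptotically efficient weighted estimators under long-range dependence. Luati and Proietti (2011) found covariance structures for which weighted polynomial least squares is the BLUE. The underlying identities for power kernels go back to Pólya and Szegő (1931). For balls and ellipsoids see Dyda, Kuznetsov and Kwaśnicki (2017) and Frank et al. (2025).

The present paper proves converses, which to my knowledge are new. Section 2 fixes the notation. Section 3 shows that, for a class of models including all those that contain the quadratic polynomials, optimality for a single suitable $c$ already forces the corresponding component of $g_\xi$ to vanish. Section 4 contains the main results:

- Theorem 4.1 determines all strictly positive definite isotropic kernels on a ball that admit a universally optimal design. For $d=1$ this covers all such stationary kernels on an interval.
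- Theorem 4.2 determines all design spaces that admit one for a Riesz kernel.

Both theorems use only one polynomial degree, and neither assumes any regularity of the design. Section 5 gives examples and Section 6 concludes. Three auxiliary results are proved in the Appendix.

## 2. Preliminaries

### 2.1. Covariance kernels

The kernel $K:\mathcal X^2\to(-\infty,\infty]$ is assumed to be symmetric, continuous in the extended sense and finite off the diagonal. In particular, it is bounded below. Write
$$K\nu(x)=\int K(x,y)\nu(dy),\qquad \langle\mu,\nu\rangle=\iint K\,d\mu\,d\nu,\qquad \|\nu\|^2=\langle\nu,\nu\rangle .$$
We assume positive definiteness in the form $2\langle\mu,\nu\rangle\le\|\mu\|^2+\|\nu\|^2$ for all finite nonnegative measures $\mu,\nu$.

Let $\mathcal E_+$ be the set of finite nonnegative measures with finite energy $\|\mu\|^2$, and let $\mathcal E=\{\nu:|\nu|\in\mathcal E_+\}$. Then $\mathcal E$ is a linear space, closed under multiplication by bounded Borel functions. On it, $\langle\cdot,\cdot\rangle$ is an absolutely convergent, nonnegative definite form. The kernel is *strictly* positive definite if $\|\nu\|>0$ for all nonzero $\nu\in\mathcal E$.

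The set $\Xi$ of designs consists of the probability measures in $\mathcal E_+$ with nonsingular $M(\xi)$. A property holds *quasi-everywhere* (q.e.) if it holds $\zeta$-almost everywhere for each $\zeta\in\mathcal E_+$. For bounded kernels this means everywhere.

### 2.2. Linear unbiased estimates

Let $V=\operatorname{span}\{f_1,\dots,f_m\}$ and fix $\xi\in\Xi$. For $p=a^Tf\in V$ put
$$Ap=a^T\Lambda f,\qquad g_p=a^Tg_\xi=K(p\xi)-Ap .$$
By the definition of $\Lambda$,
$$\int g_p\,q\,d\xi=0\qquad(p,q\in V). \tag{2.1}$$

A measure $\nu\in\mathcal E$ with $\int f\,d\nu=c$ defines an unbiased estimate of $c^T\theta$ with variance $\|\nu\|^2$. Suppose that $\nu=q\eta$, where $q\in V$, $\eta\in\mathcal E_+$ and $M(\eta)$ is nonsingular. Then $q=c^TM^{-1}(\eta)f$, so $\nu$ is the LSE of $c^T\theta$ for the design $\eta/\eta(\mathcal X)$.

If $\int f\,d\nu=\int fp\,d\xi$, then $\nu-p\xi$ annihilates $Ap$, and (2.1) gives
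$$\|\nu\|^2-\|p\xi\|^2=\|\nu-p\xi\|^2+2\int g_p\,d\nu . \tag{2.2}$$

## 3. An equivalence theorem for $c$-optimality

In this section $m\ge2$, and we assume the following.

**(P)** For every $x_0\in\mathcal X$, some $q_0\in V$ vanishes at $x_0$ and is positive elsewhere on $\mathcal X$.

If $V$ contains the quadratic polynomials, one can take $q_0=|x-x_0|^2$.

**Theorem 3.1.** *Assume (P). Let $\xi\in\Xi$ and $c\in\mathbb R^m$ be such that $p=c^TM^{-1}(\xi)f$ is positive on $\mathcal X$. Then $\xi$ is $c$-optimal if and only if $c^TM^{-1}(\xi)g_\xi=0$ q.e.*

*Proof.* The condition says that $g_p=0$ q.e. Sufficiency follows from (2.2). This is the comparison with all unbiased estimates used by Dette, Pepelyshev and Zhigljavsky (2013).

Now let $\xi$ be $c$-optimal. For $\zeta\in\mathcal E$, choose $p_\zeta\in V$ with $\int fp_\zeta\,d\xi=\int f\,d\zeta$, and put
$$\nu_t=(p-tp_\zeta)\xi+t\zeta .$$
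By (2.1) and (2.2),
$$\|\nu_t\|^2-\|p\xi\|^2=2t\int g_p\,d\zeta+O(t^2). \tag{3.1}$$

Let $\zeta\in\mathcal E_+$ and let $t>0$ be small. Then $\nu_t=p\eta$ with $\eta\ge\xi/2$, so $\nu_t$ is an LSE. Thus $\int g_p\,d\zeta\ge0$ for all $\zeta\in\mathcal E_+$, that is, $g_p\ge0$ q.e. By (2.1) with $q=p$, we get $g_p=0$ $\xi$-almost everywhere.

As in Frostman's classical argument, $g_p$ is lower semicontinuous by Fatou's lemma. The set $\{g_p>0\}$ is therefore relatively open and $\xi$-null, so it misses $\operatorname{supp}\xi$. Hence $g_p=0$ q.e. on the support.

Let $x_0\notin\operatorname{supp}\xi$. For small $\epsilon>0$, the function $q=q_0-\epsilon p$ is positive on $\operatorname{supp}\xi$ and negative on a compact neighbourhood $U$ of $x_0$. Let $\zeta\in\mathcal E_+$ be carried by $U$. For small *negative* $t$,
$$\nu_t=q\eta,\qquad \eta=\frac{p-tp_\zeta}{q}\,\xi+\frac{t}{q}\,\zeta\in\mathcal E_+ ,$$
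and $\eta$ dominates a positive multiple of $\xi$. So $\nu_t$ is again an LSE, and (3.1) gives $\int g_p\,d\zeta\le0$. Thus $g_p=0$ q.e. on $U$. Countably many such neighbourhoods cover $\mathcal X\setminus\operatorname{supp}\xi$. ∎

Under (P), the positive functions form a nonempty open subset of $V$. Hence $V$ has a basis $p_1,\dots,p_m$ of positive functions, and $m$ criteria are enough to test universal optimality.

**Corollary 3.1.** *Assume (P), let $\xi\in\Xi$ and put $c_i=\int fp_i\,d\xi$. The following are equivalent:*

*(a) $\xi$ is $c_i$-optimal for $i=1,\dots,m$;*

*(b) for every $p\in V$, the potential $K(p\xi)$ agrees q.e. with an element of $V$, which is then $Ap$;*

*(c) $\xi$ is universally optimal.*

*If these hold and $K$ is strictly positive definite, then $A$ is bijective, and for $\nu\in\mathcal E$ and $v\in V$,*
$$K\nu=v\ \text{ q.e.}\quad\Longrightarrow\quad \nu=(A^{-1}v)\,\xi . \tag{3.2}$$

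*Proof.* The element in (b) equals $Ap$ by (2.1). Theorem 3.1 and linearity give (a)⇒(b), formula (2.2) gives (b)⇒(c), and (c)⇒(a) is trivial.

If $K$ is strictly positive definite, then $\int p\,Ap\,d\xi=\|p\xi\|^2>0$ for $p\ne0$, so $A$ is bijective. In (3.2), the difference of the two measures has zero potential q.e., and hence zero energy. ∎

## 4. Universally optimal designs for polynomial regression

From now on $V=\mathcal P_n$, the space of polynomials of total degree at most $n$, where $n\ge2$ is fixed. The kernels have the form $K(x,y)=k(x-y)$ with $k$ locally integrable. Lebesgue measure on $\mathcal X$ then has finite energy, so identities valid q.e. are valid almost everywhere (a.e.). Derivatives are taken in the sense of distributions. Put
$$\phi_s(z)=\frac{|z|^{-s}}{s}\quad(s\ne0),\qquad \phi_0(z)=-\log|z| .$$

### 4.1. Characterization of the kernels

Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, $d\ge1$.

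**Theorem 4.1.** *Let $\mathcal X=\overline{\mathbb B}$, let $k$ be radial and let $K$ be strictly positive definite. A universally optimal design for polynomial regression of degree $n\ge2$ exists if and only if*
$$k(z)=b\,\phi_s(z)+P(|z|^2),\qquad 0<|z|\le2, \tag{4.1}$$
*for some $b>0$, some $s\in(d-2,d)$ and a polynomial $P$ of degree at most $n/2$. In this case the design is unique, and its density is proportional to*
$$(1-|x|^2)^{(s-d)/2}. \tag{4.2}$$

The proof uses two lemmas, which are proved in the Appendix. The first is essentially known from the work cited in the Introduction.

**Lemma 4.1.** *Let $d-2<s<d$ and $\lambda=(s-d+2)/2\in(0,1)$. For a positive definite matrix $Q$, let $\mu_Q$ be the measure with density $(1-x^TQx)^{\lambda-1}$ on $E=\{x:x^TQx\le1\}$. For every polynomial $p$, the function $\phi_s*(p\mu_Q)$ is continuous, and it agrees on $E$ with a polynomial of degree at most $\deg p$.*

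Write $u=|x|^2$ and $N=\lfloor n/2\rfloor\ge1$. Let $\mathcal R_j$ be the space of polynomials of degree at most $j$ in $u$. For $\lambda>0$, let $w_j=(1-u)^{\lambda-1+j}$ on $\mathbb B$ and $w_j=0$ elsewhere. In this subsection kernels are extended by zero to $|z|>2$.

Let $\mathcal K_\lambda$ be the linear space of integrable radial functions $k$, continuous on $0<|z|\le2$, such that

- $\iint|k(x-y)|w_0(x)w_0(y)\,dx\,dy<\infty$;
- each of $k*w_0,\dots,k*w_N$ agrees a.e. on $\mathbb B$ with an element of $\mathcal R_N$.

**Lemma 4.2.** *Let $k\in\mathcal K_\lambda$.*

*(a) For $j>N$, the function $k*w_j$ agrees a.e. on $\mathbb B$ with an element of $\mathcal R_j$. Its coefficient $\ell_j(k)$ of $(-u)^j$ satisfies*
$$\ell_{j+1}(k)=\frac{(j+\lambda)(j+\lambda-1+d/2)}{(j+1)(j+d/2)}\,\ell_j(k). \tag{4.3}$$

*(b) If $\ell_{N+1}(k)=0$, then $k$ agrees on $0<|z|\le2$ with an element of $\mathcal R_N$.*

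*Proof of Theorem 4.1.* Suppose that (4.1) holds. By Lemma 4.1, the design (4.2) belongs to $\Xi$. Convolution with $P(|z|^2)$ always produces an element of $\mathcal P_n$, so the same lemma gives condition (b) of Corollary 3.1. This proves sufficiency.

Conversely, let $\xi$ be universally optimal. Steps 1–4 identify $\xi$, and Step 5 identifies $k$. The use of the commutation between differentiation and a finite convolution is familiar from the theory of difference kernels; see Sakhnovich (1996).

*Step 1: reduction to invariant designs.* For an orthogonal matrix $R$, the image measure $R\xi$ also satisfies condition (b). By (3.2), $p\cdot R\xi$ lies in the finite-dimensional space $V\xi$ for every $p\in V$.

Let $\bar\xi$ be the average of $R\xi$ over the orthogonal group $O(d)$. Then $V\bar\xi\subset V\xi$ and $M(\bar\xi)$ is positive definite. Hence $\bar\xi\in\Xi$ satisfies (b), and (3.2) applied to $\bar\xi$ gives $V\xi\subset V\bar\xi$.

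Suppose we know that $\bar\xi$ has a positive density on $\mathbb B$. Then $\xi=w\bar\xi$ for a polynomial $w$ with $w\mathcal P_n\subset\mathcal P_n$. So $w$ is constant and $\xi=\bar\xi$.

It therefore suffices to treat an $O(d)$-invariant $\xi$. Then $A$ commutes with $O(d)$. Consequently $A$ and $A^{-1}$ preserve $\mathcal R_N$. Acting componentwise, they also preserve the space of equivariant fields $x\,q(u)$ with $\deg q\le(n-1)/2$.

*Step 2: the support meets the unit sphere.* The measure $\mu=(A^{-1}1)\xi$ is nonzero and has potential $1$ q.e. If $\operatorname{supp}\xi\subset\mathbb B$, a small translate $\mu'\ne\mu$ is carried by $\mathcal X$ and has the same mass and energy. Then
$$\|\mu'\|^2=\|\mu\|^2=\mu(\mathcal X)=\langle\mu,\mu'\rangle .$$
This gives $\|\mu-\mu'\|=0$, a contradiction.

*Step 3: a differential equation for the design.* Let $\sigma_d$ be the area of the unit sphere, with $\sigma_1=2$. For a polynomial $q$ define
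$$\psi_q(x)=\frac1{\sigma_d}\int_{|y|>|x|}q(|y|^2)\,|y|^{2-d}\,\xi(dy). \tag{4.4}$$
For $t>0$, the function $\sigma_d^{-1}t^{2-d}\mathbf 1_{\{|x|<t\}}$ has integral $t^2/d$. Its gradient is $-x$ times the uniform probability measure on $\{|x|=t\}$. Hence $\psi_q$ is integrable, and
$$\nabla\psi_q=-x\,q(u)\,\xi\quad\text{on }\mathbb R^d. \tag{4.5}$$

We check that (3.2) can be applied to $\psi_q\,dx$. By (4.5), $\nabla(k*\psi_1)=-Ax$ on $\mathbb B$, so $k*\psi_1$ is a.e. a polynomial there. Since $\psi_1\ge0$ is integrable and vanishes outside $\mathbb B$, it has finite energy. The same holds for $\psi_q$, because $|\psi_q|\le C\psi_1$.

Moreover, $\psi_q$ is bounded outside every neighbourhood of the origin, while $k$ is integrable and continuous on $0<|z|\le2$. So $k*\psi_q$ is continuous on $\mathcal X\setminus\{0\}$. If $K$ is bounded, it is also continuous at $0$. If $K$ is unbounded, no measure in $\mathcal E_+$ has an atom. In either case, if $k*\psi_q$ equals a polynomial a.e. on $\mathbb B$, then it does so q.e. on $\mathcal X$.

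Given $v\in\mathcal R_N$, write $A^{-1}\nabla v=x\,q(u)$. By (4.5), $k*\psi_q=C_v-v$ on $\mathbb B$ for a constant $C_v$. Now (3.2) gives
$$\psi_q\,dx=r(u)\,\xi,\qquad r=A^{-1}(C_v-v)\in\mathcal R_N . \tag{4.6}$$
The map $v\mapsto r$ is linear, and its kernel contains only constants. Its range therefore has dimension at least $N$.

Every $r$ in this range satisfies $r(1)=0$. Indeed, write $\psi_q(x)=\psi(|x|)$. If $r(1)\ne0$, then (4.4) and (4.6) give
$$\psi(t)=\int_t^1\frac{\tau\,q(\tau^2)}{r(\tau^2)}\,\psi(\tau)\,d\tau$$
for $t$ close to $1$. By Gronwall's inequality, $\psi$ vanishes there. Then $\xi$ vanishes on a shell $t_0<|x|\le1$, contrary to Step 2.

Comparing dimensions, the range consists of *all* multiples of $1-u$ in $\mathcal R_N$. Take $r=1-u$, and write the corresponding $q$ as
$$q(u)=2\lambda-2(1-u)H'(u),$$
where $\lambda\in\mathbb R$ and $H$ is a polynomial. By (4.6), $\xi$ has density $\psi_q/(1-u)$ on $\mathbb B$. By (4.4),
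$$\psi'(t)=-\frac{t\,q(t^2)}{1-t^2}\,\psi(t),\qquad\text{so}\qquad \psi(t)=C(1-t^2)^\lambda e^{H(t^2)}\quad(0<t<1).$$
Since $M(\xi)$ is nonsingular, $\int(1-u)^2d\xi>0$, and so $C>0$. Since $\xi$ is finite, $\lambda>0$. Finally, (4.4) gives $0=\psi(1-)=2\lambda\,\xi(\partial\mathbb B)/\sigma_d$. Hence
$$\xi(dx)=C\,w_0(x)\,e^{H(u)}\,dx. \tag{4.7}$$

*Step 4: $H$ is constant.* First let $n=2N$. The polynomial $(1-u)u^{N-1}$ also occurs as $r$ in (4.6), with some $\tilde q$ of degree at most $N-1$. Then $\psi_{\tilde q}=u^{N-1}\psi_q$, and taking gradients gives
$$\tilde q=u^{N-1}q-2(N-1)u^{N-2}(1-u).$$
Thus $q$ is constant, and $H'=0$.

Now let $n=2N+1$. Put $v=u-\int u\,d\xi$ and
$$F(x)=\frac{x}{\sigma_d|x|^d}\int_{|y|<|x|}v\,d\xi,\qquad F(0)=0 .$$
By (4.7), $F$ is continuous, vanishes outside $\mathbb B$ and has divergence $v\xi$. The field $k*F$ is continuous and equivariant, and its divergence on $\mathbb B$ is $Av\in\mathcal R_N$. By Gauss's formula,
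$$k*F(x)=\frac{x}{\sigma_d|x|^d}\int_{|y|<|x|}Av(y)\,dy\qquad(0<|x|\le1).$$
This is a polynomial field of degree at most $2N+1=n$. By (3.2), $F\,dx=x\,r(u)\xi$ for a nonzero polynomial $r$. Taking the divergence on $\mathbb B$ gives the identity of rational functions
$$d\cdot r+2ur'+2ur\Big(H'-\frac{\lambda-1}{1-u}\Big)=v .$$

Suppose that $H'\ne0$. As $u\to\infty$, the left side has exact order $u^{\deg r+\deg H}$, so $r$ is constant. The absence of a pole at $u=1$ then forces $\lambda=1$. But now $F=Cr\,x\,e^{H(u)}$ does not tend to zero at the sphere, a contradiction.

In both cases, $\xi$ is proportional to $w_0\,dx$.

*Step 5: the kernel.* By Step 4 and condition (b), $k\in\mathcal K_\lambda$. A polynomial kernel has finite rank and is not strictly positive definite. So $\ell_{N+1}(k)\ne0$ by Lemma 4.2(b).

Suppose that $\lambda\ge1$, so that $w_0\le1$. The self-adjoint operator $T\varphi=k*(\varphi w_0)$ on $L_2(w_0\,dx)$ has norm at most $\|k\|_{L_1}$ by Young's inequality. Truncating $k$ therefore approximates $T$ in norm by Hilbert–Schmidt operators, so $T$ is compact.

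By Lemma 4.2(a), $T$ preserves $\mathcal R_j$ for all $j\ge N$. For $j>N$, the orthogonal complement of $\mathcal R_{j-1}$ in $\mathcal R_j$ is thus spanned by an eigenfunction with eigenvalue $\ell_j(k)$. By (4.3), $|\ell_j(k)|\ge|\ell_{N+1}(k)|>0$ for all such $j$. This contradicts compactness.

Hence $0<\lambda<1$. Put $s=2\lambda+d-2\in(d-2,d)$. By Lemma 4.1, $\phi_s\in\mathcal K_\lambda$. It is not a polynomial, so $\ell_{N+1}(\phi_s)\ne0$. Let
$$b=\ell_{N+1}(k)/\ell_{N+1}(\phi_s)\ne0 .$$
Lemma 4.2(b), applied to $k-b\phi_s$, gives (4.1).

If $s\ge0$, then $b>0$ because $k$ is bounded below. If $-1<s<0$, then $b>0$ because $k(z)\le k(0)$. Finally, (4.1) determines $s$, and so determines $\xi$. ∎

### 4.2. Characterization of the design spaces

**Theorem 4.2.** *Let $d\ge2$ and $k(z)=|z|^{-s}$ with $0<s<d$. Let $\mathcal X$ be the closure of a nonempty bounded open set $\Omega$. A universally optimal design for polynomial regression of degree $n\ge2$ exists if and only if $s>d-2$ and*
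$$\mathcal X=\{x:(x-x_*)^TQ(x-x_*)\le1\}$$
*for some $x_*$ and some positive definite $Q$. In this case the design is unique, and its density is proportional to $\{1-(x-x_*)^TQ(x-x_*)\}^{(s-d)/2}$.*

No convexity, connectedness or boundary smoothness is assumed. The comparison with a touching ellipsoid used below follows the strategy of the Dive–Nikliborc theorem on Newtonian potentials; see DiBenedetto and Friedman (1986) and Kang and Milton (2008). A single-degree rigidity result for a Newtonian operator appears in Chapter 5 of *Geometric Analysis on Spaces of Harmonic Fields* (arXiv:2612.49808).

We use three classical facts on Riesz kernels; see Landkof (1972, Chapters I and IV).

**(R1)** For $0<s<d$, the kernel $|x-y|^{-s}$ is strictly positive definite.

**(R2)** (Balayage.) Let $d-2<s<d$, let $\Sigma$ be compact, and let $\nu\ge0$ be a finite measure of finite energy on $\mathbb R^d$. Then there is a measure $\nu'\ge0$ of finite energy, carried by $\Sigma$, with $k*\nu'=k*\nu$ q.e. on $\Sigma$.

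**(R3)** Let $d-2<s<d$ and $\varphi\in C_c^\infty(\mathbb R^d)$. The fractional Laplacian
$$\chi(x)=\mathrm{p.v.}\int\{\varphi(x)-\varphi(y)\}\,|x-y|^{s-2d}\,dy$$
is continuous and is $O(|x|^{s-2d})$ at infinity. The function $k*\chi$ is a constant multiple of $\varphi$.

We also need the following lemma, proved in the Appendix.

**Lemma 4.3.** *Let $d\ge2$ and $d-2<s<d$. Let $h_1,\dots,h_d\in(0,1)$ have sum $d-s$. Then there are a positive definite diagonal matrix $Q$ and a constant $\kappa_0>0$ such that, on $\{x^TQx\le1\}$,*
$$k*\mu_Q=\kappa_0,\qquad k*(x_i\mu_Q)=\kappa_0(1-h_i)x_i\quad(i=1,\dots,d).$$
*Every positive multiple of $Q$ has the same property, with another constant $\kappa_0$.*

*Proof of Theorem 4.2.* Sufficiency follows from Lemma 4.1 and Corollary 3.1. Conversely, let $\xi$ be universally optimal.

*Step 1: the action of $A$ on affine functions.* We have
$$\operatorname{div}(zk)=(d-s)k,\qquad (z_ik)*(p\xi)=x_i\{k*(p\xi)\}-k*(x_ip\xi).$$
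Restricting these identities to $\Omega$ gives the polynomial identity
$$(x\cdot\nabla+s)Ap=\sum_i\partial_iA(x_ip),\qquad p\in\mathcal P_{n-1}.$$
The operator $x\cdot\nabla+s$ preserves the degree of every polynomial. By downward induction, $A\mathcal P_j\subset\mathcal P_j$ for all $j\le n$. In particular, $A1$ is the constant $\kappa=\|\xi\|^2>0$.

Move the origin to the mean of $\xi$. Since $A$ is self-adjoint in $L_2(\xi)$, it preserves the linear forms. Thus $(zk)*\xi=\kappa x-Ax$ is a linear field on $\Omega$. Its matrix is symmetric because $zk$ is a gradient, and its trace is $(d-s)\kappa$. After a rotation,
$$Ax_i=\kappa(1-h_i)x_i,\qquad \sum_ih_i=d-s .$$
Positive definiteness of $A$ gives $h_i<1$. Also $h_i>0$, since
$$0<\iint(x_i-y_i)^2k(x-y)\,\xi(dx)\xi(dy)=2\kappa h_i\int x_i^2\,d\xi .$$

*Step 2: the exponent.* If $s<d-2$, then $\Delta k=s(s+2-d)|z|^{-s-2}$ is locally integrable and negative. This is incompatible with $k*\xi=\kappa$ on $\Omega$.

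If $s=d-2$, then $\Delta\{k*(p\xi)\}=-Cp\xi$ with $C>0$. Taking $p=1$ gives $\xi(\Omega)=0$. Then every $Ap$ is harmonic, although $|x|^2$ lies in the range of $A$. Hence $s>d-2$.

*Step 3: comparison with an ellipsoid.* Let $\Sigma=\operatorname{supp}\xi$. Take $Q$ from Lemma 4.3, scaled so that $\max_\Sigma x^TQx=1$. Let $E_t=\{x^TQx\le t^2\}$, and let $\mu_t$ have density $C(t^2-x^TQx)^{\lambda-1}$ on $E_t$, where $\lambda=(s-d+2)/2$ and $C=\kappa/\kappa_0$. Since $d-s+2\lambda-2=0$, a change of scale gives
$$k*(p\mu_t)=Ap\quad\text{on }E_t\qquad(p\in\mathcal P_1,\ t>0). \tag{4.8}$$
The measure $\zeta=\int_1^2\mu_t\,dt$ is carried by $E_2$ and has potential $\kappa$ on $E_1$. Its density is bounded, because $\int_1^2(t^2-a^2)_+^{\lambda-1}dt\le1/\lambda$ for all $a\ge0$.

Choose $x_0\in\Sigma\cap\partial E_1$ and put $p(x)=1-x_0^TQx$. This function vanishes at $x_0$ and is positive in the interior of $E_1$.

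Suppose that $\Sigma\ne E_1$. Then some closed ball $U$ in the interior of $E_1$ misses $\Sigma$. Choose a nonzero smooth $\varphi\ge0$ supported in the interior of $U$, and let $\chi$ be as in (R3). Then $\chi<0$ outside $\operatorname{supp}\varphi$, and $k*\chi=0$ on $\Sigma$.

The density of $p\mu_1$ is bounded away from zero on $U$, and $-\chi$ is bounded away from zero on $E_2\setminus U$. We can therefore choose first $\epsilon>0$ and then $\delta>0$ so small that
$$\nu=p\mu_1-\epsilon\chi\,dx-\delta\zeta\ \ge\ 0 .$$
The measure $\nu$ is finite and has a bounded potential, so its energy is finite. By (4.8), $k*\nu=A(p-\delta)$ on $\Sigma$.

Let $\nu'\ge0$ be given by (R2). The measure $\nu'-(p-\delta)\xi$ is carried by $\Sigma$ and has zero potential q.e. there. By (R1),
$$(p-\delta)\xi=\nu'\ge0 .$$
This is impossible, because $p-\delta<0$ near the support point $x_0$. Hence $\Sigma=E_1$. The measures $\xi$ and $\mu_1$ now have the same potential q.e. on their common support, so $\xi=\mu_1$.

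*Step 4: the design space.* The function $k*\xi$ is real analytic on the connected set $\mathbb R^d\setminus E_1$ and tends to zero at infinity. It therefore cannot equal $\kappa$ on a nonempty open subset of that set. Thus $\Omega\subset E_1$, and $\mathcal X=E_1$. ∎

## 5. Examples

**Example 5.1 (bounded kernels on an interval).** On $[-1,1]$, the bounded kernels of the form (4.1) are
$$k(t)=P(t^2)-b|t|^\alpha,\qquad b>0,\quad 0<\alpha<1 .$$
The optimal density is proportional to $(1-x^2)^{-(1+\alpha)/2}$. One instance is $1-b|t|^\alpha$ with $b\le2^{-\alpha}$. It is the restriction of $\max(0,1-b|t|^\alpha)$, which has a spectral density by Pólya's criterion and is therefore strictly positive definite.

**Example 5.2 (nonexistence).** No function in Example 5.1 is Lipschitz at zero, and none has a bounded analytic continuation to $(0,\infty)$. Consequently, for the exponential, Gaussian, triangular, Matérn and powered exponential kernels, no universally optimal design exists on an interval for any degree $n\ge2$.

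For $d\ge2$, formula (4.1) forces $s>0$. So no bounded, strictly positive definite, isotropic kernel admits such a design on a ball. By Theorem 4.2, no Riesz kernel admits one on a cube or a simplex.

**Example 5.3 (the assumptions of Theorem 4.1).** The theorem fails for $n=1$. Take $k(t)=\max(0,1-|t|)$ and equal weights at $-1,0,1$, a pair considered by Dette, Pepelyshev and Zhigljavsky (2013). Then $3K(p\xi)$ is the piecewise linear interpolant of $p$. So this design is universally optimal for the straight line.

Strict positive definiteness is also needed. Let $k(t)=\cos\{\pi(n+1)t\}$, and let $\xi$ be the $(n+1)$-fold convolution of the uniform distribution on $[-1/(n+1),1/(n+1)]$. Its Fourier transform has a zero of order $n+1$ at $\pi(n+1)$, so $D(\xi)=0$.

## 6. Conclusions

In the settings of Theorems 4.1 and 4.2, the existence of a universally optimal design can be read off from the kernel and the design space. A design that is universally optimal for one degree $n\ge2$ remains so for all higher degrees. Outside the listed families, no design makes the LSE equal to the BLUE based on the whole field, since such a design would be universally optimal.

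For $d=1$, Theorem 4.1 settles the problem on an interval for all integrable, strictly positive definite stationary kernels. For $d\ge2$, the two theorems vary the kernel and the design space separately. A classification at a single degree in which both are arbitrary is not obtained here.

## Appendix: Proofs of the auxiliary results

*Proof of Lemma 4.1.* We integrate along chords, a method familiar from contact mechanics; see Willis (1967). For $|\tau|<1$ let
$$I_j(\tau)=\int_{-1}^1(v-\tau)^j\,|v-\tau|^{1-2\lambda}(1-v^2)^{\lambda-1}\,dv .$$
Substitute $v=(\tau+w)/(1+\tau w)$, symmetrize in $w$, and put $z=w^2$. This gives
$$I_0(\tau)=(1-\tau^2)^{1-\lambda}\int_0^1\frac{z^{-\lambda}(1-z)^{\lambda-1}}{1-\tau^2z}\,dz=\frac{\pi}{\sin\pi\lambda},$$
where the last equality follows by expanding the integral in powers of $\tau^2$. For $j\ge1$ we have $I_j'=-(j+1-2\lambda)I_{j-1}$. Thus $I_j$ is a polynomial of degree at most $j$, and by symmetry it has the parity of $j$.

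For $x$ in the interior of $E$ and a unit vector $\omega$, put
$$Q_\omega=\omega^TQ\omega,\qquad \tau=\frac{\omega^TQx}{Q_\omega},\qquad L^2=\tau^2+\frac{1-x^TQx}{Q_\omega}.$$
Then $1-(x+t\omega)^TQ(x+t\omega)=Q_\omega\{L^2-(t+\tau)^2\}$. Use polar coordinates centred at $x$, expand $p(x+t\omega)$ in powers of $t$, and note that $d-1-s=1-2\lambda$. We obtain
$$\int\frac{p(y)\,\mu_Q(dy)}{|x-y|^s}=\frac12\sum_j\int_{|\omega|=1}Q_\omega^{\lambda-1}\,\frac{(\omega\cdot\nabla)^jp(x)}{j!}\,L^jI_j(\tau/L)\,d\omega. \tag{A.1}$$
By parity, $L^jI_j(\tau/L)$ contains only even powers of $L$. It is therefore a polynomial of degree at most $j$ in $x$. This proves the polynomial property in the interior of $E$ for $s\ne0$.

If $s=0$, then $d=1$ and $\lambda=1/2$, and by scaling we may take $Q=1$. Let
$$J_j(\tau)=\int_{-1}^1(v-\tau)^j\log|v-\tau|\,(1-v^2)^{-1/2}dv.$$
The classical value $J_0=-\pi\log2$ and the relation $J_j'=-jJ_{j-1}-I_{j-1}$ show that $J_j$ is a polynomial of degree at most $j$. Expanding $p$ about $\tau$ gives the same conclusion.

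Finally, a ball of radius $r\le1$ has $\mu_Q$-measure $O(r^{d+\lambda-1})$, uniformly in its centre, and $d+\lambda-1>\max(s,0)$. So the singularity is uniformly integrable and the potential is continuous. The identity therefore extends to $\partial E$. ∎

*Proof of Lemma 4.2.* (a) Write $U_j=k*w_j$. For $j\ge1$, the function $w_{j+1}$ is continuously differentiable on $\mathbb R^d$, and
$$\Delta w_{j+1}=4(j+\lambda)\{(j+\lambda-1)w_{j-1}-(j+\lambda-1+d/2)w_j\}.$$
The $U_j$ satisfy the same relation. A radial harmonic distribution on $\mathbb B$ is constant, and $\Delta u^{j+1}=4(j+1)(j+d/2)u^j$. Since $N\ge1$, induction gives $U_j\in\mathcal R_{\max(j,N)}$ on $\mathbb B$. For $j>N$, comparing the coefficients of $u^j$ gives (4.3).

(b) By (4.3), $\ell_j(k)=0$ for all $j>N$. So the degree of $U_i$ in $x$ is at most $2N$ for $i\le N$, and is less than $2i$ for $i>N$.

We use the Rodrigues basis. For a multi-index $\alpha$, repeated differentiation gives
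$$\partial^\alpha w_{|\alpha|}=W_\alpha w_0\quad\text{on }\mathbb R^d,\qquad W_\alpha\in\mathcal P_{|\alpha|}.$$
No boundary terms occur, because each function being differentiated is continuous and vanishes on the sphere. Integration by parts shows that $W_\alpha$ is orthogonal to $\mathcal P_{|\alpha|-1}$ in $L_2(w_0\,dx)$. Taking Fourier transforms shows that the $W_\alpha$ of a given order are linearly independent. By counting dimensions, $\{W_\alpha:|\alpha|\le j\}$ is a basis of $\mathcal P_j$ for every $j$.

Let $i=|\alpha|\le j=|\beta|$ and $j>2N$. Then $\deg\partial^\alpha U_i<j$, so
$$\iint k(x-y)W_\alpha(y)W_\beta(x)\,w_0(x)w_0(y)\,dx\,dy=\int_{\mathbb B}(\partial^\alpha U_i)\,W_\beta\,w_0\,dx=0 .$$
By symmetry, these moments vanish whenever $\max(|\alpha|,|\beta|)>2N$.

Choose $R\in\mathcal P_{2N}\otimes\mathcal P_{2N}$ with the same moments as $k(x-y)$ for $|\alpha|,|\beta|\le2N$. Then all moments of the finite, compactly supported measure $\{k(x-y)-R(x,y)\}w_0(x)w_0(y)\,dx\,dy$ vanish. By the Weierstrass theorem and continuity, $k(x-y)=R(x,y)$ for all distinct $x,y\in\mathbb B$.

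Thus $k(z)=R(z/2,-z/2)$ is a polynomial on $0<|z|\le2$. Near zero it equals $R(z,0)$, so its degree is at most $2N$. Being radial, it belongs to $\mathcal R_N$. ∎

*Proof of Lemma 4.3.* Let $Q=\operatorname{diag}(e^{y_1},\dots,e^{y_d})$ and $Z(y)=\int_{|\omega|=1}Q_\omega^{\lambda-1}\,d\omega$. Since $I_1(\tau)=-2(1-\lambda)I_0\tau$, formula (A.1) and reflection symmetry give, on $E$,
$$k*\mu_Q=\tfrac12I_0Z,\qquad k*(x_i\mu_Q)=\tfrac12I_0\Big(Z+2\frac{\partial Z}{\partial y_i}\Big)x_i .$$
It therefore suffices to find a critical point of
$$G(y)=\log Z(y)+\tfrac12h\cdot y .$$
Because $\sum h_i=2(1-\lambda)$, the function $G$ is unchanged when a common constant is added to all the $y_i$. This gives the last assertion of the lemma. It also shows that a maximum of $G$ on the hyperplane $\sum y_i=0$ is a critical point.

Choose $\epsilon>0$ such that all $h_i$ lie in $[2\epsilon,1-2\epsilon]$. For $y\ne0$ in the hyperplane, put $h'=h+\epsilon y/|y|$. Then $h_i'\in[\epsilon,1-\epsilon]$ and $\sum h_i'=2(1-\lambda)$, so
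$$Q_\omega\ge\max_ie^{y_i}\omega_i^2\ge\prod_i(e^{y_i}\omega_i^2)^{h_i'/(2-2\lambda)} .$$
Consequently,
$$Z(y)\le e^{-h'\cdot y/2}\int_{|\omega|=1}\prod_i|\omega_i|^{\epsilon-1}\,d\omega ,$$
and the last integral is finite. Hence $G(y)\le C-\epsilon|y|/2$ on the hyperplane, and $G$ attains its maximum there. ∎
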